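# Resolvent methods for common zeroes of odd operators: strong convergence in Hilbert spaces and a counterexample in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iteration $x_{n+1}:=\sum_{i=1}^m\lambda_iJ^{A_i}_{r_n}x_n$, with fixed weights $\lambda_i$, and its cyclic version, for computing a common zero of odd, possibly nonlinear, m-accretive operators. In a Hilbert space, we prove strong convergence for every nondecreasing sequence $(r_n)$. More generally, it suffices that $\inf r_n>0$ and that $r_k\le\omega_nr_n$ for $k\le n$, where $(\omega_n)$ is nondecreasing and $\sum 1/(n\ln n\sqrt{\omega_n})=\infty$. This condition on $(\omega_n)$ is also necessary, already for two linear operators and $r_n\to\infty$. In contrast, for $r_n=(n+1)^\gamma$ with any $\gamma>0$, strong convergence of the averaged iteration fails for two bounded linear operators in some uniformly convex and uniformly smooth space isomorphic to $l^2$.

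*MSC:* 47H05; 47H06; 47H09; 47J25

*Keywords:* Accretive operator; Odd operator; Resolvent; Common zero; Strong convergence

## 1. Introduction

Let $X$ be a real Banach space and let $A_1,\dots,A_m$ be m-accretive operators in $X$, possibly multivalued, whose set of common zeroes $Z:=\bigcap_iA_i^{-1}(0)$ is nonempty. We write $J^A_r:=(I+rA)^{-1}$. Fix positive weights $\lambda_i$ with sum one and a sequence $(r_n)\subset(0,\infty)$. Two basic methods for finding a point of $Z$ are

$$x_{n+1}:=\sum_{i=1}^m\lambda_iJ^{A_i}_{r_n}x_n,\tag{1.1}$$

$$x_{n+1}:=J^{A_m}_{r_n}\cdots J^{A_1}_{r_n}x_n.\tag{1.2}$$

Maingé [14, Theorem 4.5] proved that (1.1) converges weakly when $m=2$, $r_n\to\infty$ and $X$ is uniformly convex with a Fréchet differentiable norm. The strong convergence results of [14] all require a viscosity term. We ask when (1.1) and (1.2) converge strongly without such a term.

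Some assumption on the operators is unavoidable. In a Hilbert space, the projection onto a closed convex set is the resolvent of its normal cone for every $r$. So the examples of Hundal [11] and of Bauschke, Matoušková and Reich [6] defeat every choice of $(r_n)$. We work under the classical assumption

(C) each $A_i$ is *odd*, that is, $a\in A_iy$ implies $-a\in A_i(-y)$.

It covers linear operators (those whose graph is a linear subspace), subdifferentials of even convex functions, and normal cones of symmetric convex sets.

Under (C), strong convergence is known in three situations.

- There is one operator in a Hilbert space and $\sum r_n^2=\infty$ (Brézis and Lions [8]; see also [15], and [5] for a recent result on variable relaxations of one linear map).
- The space is uniformly convex and $r_n$ is constant (Bruck and Reich [9], Baillon, Bruck and Reich [4]). This includes the theorems of von Neumann and Halperin on products of projections.
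- The scheme is (1.1), the $A_i$ are positive and self-adjoint, and $(r_n)$ is nondecreasing. The iteration maps then form a decreasing sequence of positive contractions. Strong convergence of the products of such a sequence was conjectured by Paszkiewicz (see [1]) and proved by Ando, Miyamoto and Ozawa [2].

These results rely, respectively, on having one operator, on iterating one map, and on self-adjointness. In Section 3 we dispense with all three. In a Hilbert space and under (C), both schemes converge strongly for every nondecreasing $(r_n)$. The parameters may even oscillate, provided that they are bounded away from zero and that $r_n$ never falls below an earlier value by more than a factor of order $(\ln\ln n)^2$.

Section 4 shows that the series criterion behind this bound is exact; in particular, the exponent $2$ cannot be increased. It also shows that the theorem does not extend to the Banach spaces considered in [14]. There, weak convergence is all that can be asserted, even for bounded linear operators and $r_n=n+1$.

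## 2. Preliminaries

In a real Hilbert space $H$, the m-accretive operators are the maximal monotone ones. Their graphs are sequentially weakly–strongly closed, and

$$\|J^A_rx-p\|^2\le\|x-p\|^2-\|x-J_r^Ax\|^2,\qquad p\in A^{-1}(0).\tag{2.1}$$

Let $A$ be odd and maximal monotone. Then $J^A_r$ is odd, so $0\in A0$. If $a\in Ay$ and $b\in Az$, then $\langle a\pm b,y\pm z\rangle\ge0$, that is,

$$|\langle a,z\rangle+\langle b,y\rangle|\le\langle a,y\rangle+\langle b,z\rangle.\tag{2.2}$$

This way of exploiting oddness goes back to Baillon [3] and to [8].

We call $(x_n)\subset H$ a *splitting sequence* for $A_1,\dots,A_m$ and $(r_n)$ if there are $a^i_n\in A_iy^i_n$ such that

$$x_{n+1}=x_n-r_n\sum_ia^i_n\quad\text{and}\quad\sum_n\delta_n^2<\infty,\quad\text{where }\ \delta_n:=\sum_i\big(r_n\|a^i_n\|+\|y^i_n-x_n\|\big).\tag{2.3}$$

The next two lemmas prepare for Section 3.

**Lemma 2.1.** *In $H$, scheme (1.1) generates a splitting sequence for $\lambda_1A_1,\dots,\lambda_mA_m$. Scheme (1.2) generates one for $A_1,\dots,A_m$, even if the order of the factors changes with $n$.*

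**Proof.** Fix $p\in Z$. For (1.1), take $y^i_n:=J^{A_i}_{r_n}x_n$ and $a_n^i:=\lambda_i(x_n-y_n^i)/r_n$. By (2.1) and convexity,

$$\sum_i\lambda_i\|x_n-y_n^i\|^2\le\|x_n-p\|^2-\|x_{n+1}-p\|^2.$$

For (1.2), take $y^0_n:=x_n$, $y^i_n:=J^{A_i}_{r_n}y_n^{i-1}$ and $a^i_n:=(y_n^{i-1}-y_n^i)/r_n$, and proceed likewise for any other order. The same right-hand side then bounds $\sum_i\|y_n^{i-1}-y_n^i\|^2$. In both cases, summing over $n$ gives (2.3). □

**Lemma 2.2.** *Let $(x_n)$ be a splitting sequence, with $0\in Z$ and $\inf r_n>0$. Then $(x_n)$ converges weakly to some $\bar x\in Z$, and $\lim\|x_n-\bar x\|$ exists. Moreover, the nonnegative numbers $\beta_n:=r_n\sum_i\langle a_n^i,y_n^i\rangle$ are summable.*

**Proof.** For $p\in Z$, expanding the square gives

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2r_n\sum_i\langle a_n^i,y_n^i-p\rangle+3\delta_n^2.$$

Each scalar product here is nonnegative. Hence $\lim\|x_n-p\|$ exists, and the choice $p=0$ gives $\sum\beta_n<\infty$. Since $a^i_n\to0$ and $y_n^i-x_n\to0$, all weak cluster points of $(x_n)$ lie in $Z$. Opial's lemma completes the proof. □

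The remaining facts are used in Section 4.

**Remark 2.1.** Suppose that $X=V\oplus Q$ and that $U(v,q):=(v,-q)$ is an isometry. Let $A$ be linear and m-accretive, and denote by $G_rv$ the first component of $J_r^A(v,0)$. Then $B:=UAU$ is linear and m-accretive, $J^B_r=UJ^A_rU$, and

$$\tfrac12(J^A_r+J^B_r)(v,0)=(G_rv,0).$$

If $X$ is a Hilbert space and $B'$ is the normal cone of $V$, which is also linear, then $J_r^{B'}J^A_r(v,0)=(G_rv,0)$ as well.

**Remark 2.2.** Let $(\Phi_n)$ be nonexpansive maps of a Hilbert space. Suppose that $(u_n)$ has an orthonormal subsequence and that $\sum\|u_{n+1}-\Phi_nu_n\|\le1/2$. The orbit $x_0:=u_0$, $x_{n+1}:=\Phi_nx_n$ satisfies $\|x_n-u_n\|\le1/2$, so it is not a Cauchy sequence. The device of carrying a vector along an orthonormal sequence is familiar from [11,12].

**Lemma 2.3** (*see Cwikel and Reisner [10]*). *Let $X_1\subset X_0$ be complex Banach spaces, with a continuous and dense inclusion. If $X_0$ and $X_1^*$ are uniformly convex, then the complex interpolation space $[X_0,X_1]_{1/2}$ is uniformly convex and uniformly smooth.*

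Indeed, [10] states that a complex interpolation space is uniformly convex as soon as one endpoint is. This applies also to the dual space, which equals $[X_0^*,X_1^*]_{1/2}$ isometrically [7, Section 4.5].

## 3. Strong convergence results

In this section $X=H$ is a Hilbert space. For one odd operator, the theorem of [8] allows arbitrary oscillations of $(r_n)$. For several operators, we measure them by a nondecreasing sequence $(\omega_n)\subset[1,\infty)$ and consider the following conditions:

(P1) $\inf_nr_n>0$;

(P2) $r_k\le\omega_nr_n$ whenever $k\le n$;

(P3) $\displaystyle\sum_{n\ge2}\frac1{n\ln n\,\sqrt{\omega_n}}=\infty$.

They hold, with constant $\omega_n$, if $(r_n)$ is nondecreasing or stays in a compact subset of $(0,\infty)$. For $\omega_n=(\ln\ln(n+16))^c$ with $c\ge0$, condition (P3) holds exactly when $c\le2$.

The proof compares two averages of the past of the orbit, only one of which is weighted by the parameters. Let $N>0$ and let $\rho$ be a positive nondecreasing step function on $[0,T]$. For a bounded measurable function $h$ with values in $\mathbb R$ or $H$, set

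$$Eh(t):=\frac1N\int_0^te^{(s-t)/N}h(s)\,ds,\qquad Mh(t):=\frac{E(\rho h)(t)}{E\rho(t)}.$$

By Young's inequality, $E$ has norm at most one on $L^1(0,T)$ and on $L^2(0,T)$. Part (a) below is a Hardy inequality, and part (b) is the key estimate. Neither depends on how fast $\rho$ grows.

**Lemma 3.1.** *For every such $h$,*

(a) $\|Mh\|_{L^2}\le2\|h\|_{L^2}$;

(b) $\displaystyle\int_0^T\langle(Eh)',Mh\rangle\,dt\ge\tfrac12\|Eh(T)\|^2$.

**Proof.** After rescaling time we may take $N=1$. Put $u:=Eh$, $z:=Mh$ and $\kappa:=E\rho/\rho$. Since $\rho$ is nondecreasing, $0<\kappa(t)\le1-e^{-t}$ for $t>0$, and all jumps of $\kappa$ are downward. The functions $u,z$ are bounded and locally absolutely continuous on $(0,T]$. Almost everywhere,

$$u'=h-u,\qquad\kappa z'=h-z,\qquad\kappa'=1-\kappa.$$

Consequently,

$$2\langle h,z\rangle=2\|z\|^2+\kappa(\|z\|^2)'\ge\|z\|^2+(\kappa\|z\|^2)'.$$

The function $\kappa\|z\|^2$ is nonnegative, tends to $0$ at $0$, and jumps only downward. So its pointwise derivative has a nonnegative integral, and (a) follows by the Cauchy–Schwarz inequality.

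Next put $w:=z-u$ and $\mu:=\kappa/(1-\kappa)$, so that $\mu'=1/(1-\kappa)>0$. The equations above give $(1-\kappa)u'=w+\kappa w'$, that is, $u'=\mu'w+\mu w'$. Hence

$$2\langle u',w\rangle=2\mu'\|w\|^2+\mu(\|w\|^2)'\ge(\mu\|w\|^2)'.$$

The last term has a nonnegative integral, for the same reason as before. Thus $\int_0^T\langle u',z\rangle\ge\int_0^T\langle u',u\rangle=\frac12\|u(T)\|^2$. □

**Theorem 3.2.** *Let $A_1,\dots,A_m$ be odd maximal monotone operators in $H$, and assume (P1)–(P3). Then every splitting sequence converges strongly to a point of $Z$.*

**Proof.** Take $\bar x$ and $\beta_k$ from Lemma 2.2, and put $\ell:=\lim\|x_k-\bar x\|$. We show that $\ell=0$.

*Step 1: a change of time.* Set $\rho_k:=\max_{j\le k}r_j$, $\tau_0:=0$ and $\tau_{k+1}:=\tau_k+r_k/\rho_k$. By (P2),

$$k/\omega_k\le\tau_k\le k.\tag{3.1}$$

Let $x(\cdot)$ be the piecewise affine curve with $x(\tau_k)=x_k$. On $[\tau_k,\tau_{k+1})$, define

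$$\rho:=\rho_k,\qquad f:=\rho_k\sum_i\|a^i_k\|,\qquad g:=\delta_k,\qquad\beta:=\rho_k\sum_i\langle a_k^i,y_k^i\rangle.$$

On this interval we have $x'=-\rho_k\sum_ia^i_k$, $\|x'\|\le f$ and $\|x-y^i_k\|\le g$. The integrals over it satisfy

$$\int\beta=\beta_k,\qquad\int f\le\delta_k,\qquad\int f^2\le\omega_k\delta_k^2,\qquad\int g^2\le\delta_k^2.\tag{3.2}$$

Apply (2.2) to the two points of the graph of $A_i$ attached to the times $s$ and $t$. Sum over $i$, multiply by $\rho(s)\rho(t)$, and on the left replace the points $y^i_k$ by the corresponding values of $x(\cdot)$. For almost all $s,t$, this gives

$$\begin{aligned}&\rho(t)\langle x'(s),x(t)\rangle+\rho(s)\langle x'(t),x(s)\rangle\\&\qquad\le\rho(t)\big[\beta(s)+f(s)g(t)\big]+\rho(s)\big[\beta(t)+f(t)g(s)\big].\end{aligned}\tag{3.3}$$

Let $c:=\sup_t(\|x(t)\|+g(t))<\infty$, so that $\beta\le cf$. If $s\le t$, then $\rho(s)\le\rho(t)$, and (3.3) yields

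$$\langle x'(s),x(t)\rangle\le\beta(s)+f(s)g(t)+2cf(t).$$

Integrate over $s\in[\tau_l,\tau_n]$ and use (3.1) and (3.2). For $l\le n$ and almost all $t\ge\tau_n$, we obtain

$$\langle x_n-x_l,x(t)\rangle\le\sum_{k\ge l}\beta_k+cn\big(g(t)+2f(t)\big).\tag{3.4}$$

*Step 2: intervals with little dissipation.* For an integer $n$, write

$$\Omega(n):=\omega_{n^9},\qquad\eta(n):=\sum_{n\le k<n^9}\delta_k^2.$$

Let $n_j:=3^{9^j}$. The sums of $1/(k\ln k)$ over $n_j\le k<n_{j+1}$ are bounded, so (P3) gives $\sum_j\Omega(n_j)^{-1/2}=\infty$. On the other hand, $\sum_j(\eta(n_j)+n_j^{-1/2})<\infty$. Therefore

$$\liminf_j\sqrt{\Omega(n_j)}\,\big(\eta(n_j)+n_j^{-1/2}\big)=0.$$

From now on, $n$ tends to infinity along a subsequence of $(n_j)$ for which $\Omega=\Omega(n)$ and $\eta=\eta(n)$ satisfy

$$\Omega\le n,\qquad\sqrt\Omega\,\eta\to0.\tag{3.5}$$

By (3.1), $\tau_{n^9}\ge n^8\ge\tau_n+2n^7$. Move the origin of time to $\tau_n$, so that $x(0)=x_n$. On $[0,2n^7]$, (3.2) gives

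$$\|\beta\|_{L^1}\le\sum_{k\ge n}\beta_k,\qquad\|f\|_{L^2}\le\sqrt{\Omega\eta},\qquad\|g\|_{L^2}\le\sqrt\eta.\tag{3.6}$$

*Step 3: comparison of the two averages.* Define $E$ and $M$ on this interval with $N:=n^3$. Since $\|Ef\|_{L^2}^2\le n\eta$, there is $T\in[n^7,2n^7]$ with $N\,Ef(T)\le\sqrt\eta$. Put $u:=E(x-\bar x)$ and $\pi(t):=N^{-1}e^{-t/N}$. Then

$$u'=\frac{x-\bar x-u}N=Ex'+\pi\,(x_n-\bar x).\tag{3.7}$$

It follows that

$$\|x(T)-\bar x-u(T)\|\le\sqrt\eta+e^{-T/N}\|x_n-\bar x\|\to0.$$

As $x(T)$ is within $\delta_k$ of some $x_k$ with $k\ge n$, we get $\|u(T)\|\to\ell$. By Lemma 3.1(b) and (3.7),

$$\tfrac12\|u(T)\|^2\le I_1+I_2+I_3,\tag{3.8}$$

where

$$I_1:=\int_0^T\langle Ex',Mx\rangle,\qquad I_2:=-\int_0^T\langle Ex',\bar x\rangle,\qquad I_3:=\int_0^T\pi\,\langle x_n-\bar x,Mx-\bar x\rangle.$$

*Step 4: the three integrals.* Apply $E$ to (3.3) in each of the two variables, evaluate both at the same time, and divide by $2E\rho$. The result is

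$$\langle Ex',Mx\rangle\le E\beta+Ef\cdot Mg.$$

By Lemma 3.1(a), (3.6) and (3.5),

$$I_1\le\sum_{k\ge n}\beta_k+2\sqrt\Omega\,\eta\to0.$$

Next, (3.7) gives $\int_0^TEx'=u(T)-(1-e^{-T/N})(x_n-\bar x)$. By weak convergence,

$$|I_2|\le2\sup_{k\ge n}|\langle x_k-\bar x,\bar x\rangle|\to0.$$

Finally, fix $l$ and write

$$\langle x_n-\bar x,Mx-\bar x\rangle=\langle x_n-x_l,Mx\rangle-\langle x_n-x_l,\bar x\rangle+\langle x_l-\bar x,Mx-\bar x\rangle.$$

The last term tends to zero uniformly in time, because $Mx$ takes its values in the closed convex hull of $\{x_k:k\ge n\}$. We bound the first term by applying $M$ to (3.4). Since $\|\pi\|_{L^2}\le n^{-3/2}$,

$$cn\int_0^T\pi\,M(g+2f)\le2cn^{-1/2}\|g+2f\|_{L^2}\le6c\sqrt\eta\to0.$$

Passing to the limit in (3.8), we conclude that

$$\tfrac12\ell^2\le\sum_{k\ge l}\beta_k+|\langle x_l-\bar x,\bar x\rangle|.$$

Letting $l\to\infty$ gives $\ell=0$. □

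**Corollary 3.3.** *In a Hilbert space, under (C) and (P1)–(P3), schemes (1.1) and (1.2) converge strongly to a point of $Z$. In particular, under (C) this holds for every nondecreasing $(r_n)$. If the operators are linear, the limit is the orthogonal projection of $x_0$ onto $Z$.*

**Proof.** Convergence follows from Lemma 2.1 and Theorem 3.2. In the linear case, let $a\in A_iy$ and $p\in Z$. Then $\langle a,y-tp\rangle\ge0$ for all real $t$, so $a\perp Z$. Thus $x_n-x_0\perp Z$ for all $n$. □

**Remark 3.1.** Corollary 3.3 contains the theorem of [2]. Let $I=T_0\ge T_1\ge\dots\ge0$ be self-adjoint operators with strong limit $T_\infty$. Define an isometry of $H$ into $\bigoplus_{k\ge0}H$ by

$$\Lambda x:=\big(T_\infty^{1/2}x,\ (T_0-T_1)^{1/2}x,\ (T_1-T_2)^{1/2}x,\dots\big).$$

Let $A$ vanish on the summand $k=0$ and multiply the summand $k\ge1$ by $4^{-k^2}$. For $r_n:=4^{n^2+n}$ we have $\|\Lambda^*J^A_{r_n}\Lambda-T_n\|\le4^{-n}$. Apply the corollary to (1.2), with $A$ and the normal cone of $\Lambda H$, starting at an arbitrarily late index. Since the errors are summable, $(T_n\cdots T_1x)$ is a Cauchy sequence.

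## 4. Weak but not strong convergence results

We now show that neither (P3) nor the Hilbert structure can be dropped. In both examples $r_n\to\infty$, so the averaged iterates converge weakly by [14, Theorem 4.5].

The first example uses transport along a network of intervals, which we call *lines*. Let $P$ be a countable set of lines with lengths $\ell_p\ge1$. Consider the Hilbert sums

$$V:=\bigoplus_pL^2(0,\ell_p),\qquad V^1:=\bigoplus_pH^1(0,\ell_p),\qquad Q:=l^2(P).$$

For $u\in V^1$, the traces $u^-:=(u_p(0))$ and $u^+:=(u_p(\ell_p))$ belong to $Q$. Let $\Theta$ be a linear operator on $Q$ with $\|\Theta\|\le1$. Let $b=(b_p)$ be a bounded nonnegative sequence, acting on $Q$ by multiplication.

**Lemma 4.1.** *There is a linear maximal monotone operator $A$ in $V\oplus Q$ such that, in the notation of Remark 2.1, $G_rv$ is the unique $u\in V^1$ satisfying $u+ru'=v$ and*

$$u^-=\Theta\Big(\frac{1-rb}{1+rb}\,u^+\Big).\tag{4.1}$$

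**Proof.** Define

$$A(u,q):=\big(u',\ bq-\sqrt{2b}\,u^+\big)$$

on the pairs $(u,q)\in V^1\times Q$ with $u^-=\Theta(u^+-\sqrt{2b}\,q)$. Integration by parts gives

$$2\langle A(u,q),(u,q)\rangle=\|u^+-\sqrt{2b}\,q\|^2-\|u^-\|^2\ge0.$$

The equation $(I+rA)(u,q)=(v,q_0)$ amounts to

$$u+ru'=v,\qquad q=\frac{q_0+r\sqrt{2b}\,u^+}{1+rb},\qquad u^-=\Theta\Big(\frac{(1-rb)u^+-\sqrt{2b}\,q_0}{1+rb}\Big).$$

The first equation determines $u\in V^1$ from $u^-\in Q$, and the resulting map $u^-\mapsto u^+$ is $e^{-1/r}$-Lipschitz. By Banach's principle, the third equation has a unique solution. So $A$ is maximal monotone, and the case $q_0=0$ gives (4.1). □

The factor in (4.1) is close to $1$ when $rb$ is small and close to $-1$ when $rb$ is large. The choice of $r$ therefore controls the sign of a passing wave. Borrowing an idea from spread-spectrum transmission, we spread a short pulse into a long train with the signs of a Hadamard matrix, and then use $(r_n)$ to remove the signs. The resulting longer pulse survives many more iterations.

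**Theorem 4.2.** *Let $(\omega_n)\subset[1,\infty)$ be nondecreasing, and suppose that (P3) fails. Then there are a sequence $r_n\to\infty$ satisfying (P2), two linear maximal monotone operators in a separable Hilbert space, and a point $x_0$ for which (1.1), with $\lambda_1=\lambda_2=1/2$, does not converge strongly. The same statement holds for (1.2).*

**Proof.** The construction proceeds in stages $j\ge j_0$, with $j_0$ large. Constants $C$ are independent of $j$ and $j_0$.

*Step 1: the scales.* Set

$$L_j:=2^{\lfloor(5/4)^j\rfloor},\qquad K_j:=L_{j+1}/L_j.$$

Then $K_j$ is a power of $2$, $K_j\le CL_j^{1/4}$, and $\ln K_{j+1}/\ln K_j\to5/4$. For large $j$, the sums of $1/(n\ln n)$ over $K_{j-1}\le n<K_j$ are thus bounded away from zero. As (P3) fails, $\sum_j\omega_{K_j}^{-1/2}<\infty$.

Let $R_j$ be the largest power of $2$ not exceeding $\min(2^j,\omega_{K_j})$, and put

$$\theta_j:=\frac{\sqrt{R_j}-1}{\sqrt{R_j}+1}.$$

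Then $\sum_j(1-\theta_j)\le2\sum_jR_j^{-1/2}<\infty$. We take $j_0$ so large that $4^jK_j\le L_j$ for $j\ge j_0$.

*Step 2: the network.* Write $L=L_j$ and $K=K_j$. Let $(h_{ik})_{0\le i,k<K}$ be a Hadamard matrix, so that $h_{ik}=\pm1$ and $K^{-1/2}(h_{ik})$ is orthogonal. Stage $j$ has one line $F_j$ and three layers of $K$ lines, denoted $(1,k)$, $(2,i)$ and $(3,i)$. Their lengths are listed in the table below.

The operator $\Theta$ acts as follows.

- It sends the output of $F_j$, multiplied by $K^{-1/2}$, into each line $(1,k)$.
- It maps the outputs of the first layer to the inputs of the second by the matrix $K^{-1/2}(h_{ik})$.
- It sends the output of $(2,i)$ into $(3,i)$.
- It sends $K^{-1/2}$ times the sum of the outputs of the third layer into $F_{j+1}$.

The input of $F_{j_0}$ is zero. Each block has norm one, so $\|\Theta\|\le1$.

Put $b_p:=2^{-j}R_j^{-1/2}$ on the second layer of stage $j$, and $b_p:=0$ on its other lines. On the second layer, the factor in (4.1) equals $\theta_j$ for $r=2^j$ and $-\theta_j$ for $r=2^jR_j$.

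*Step 3: the parameters.* Call the time interval $[\nu L,(\nu+1)L]$ *slot $\nu$*. Stage $j$ consists of the slots $0,\dots,K^2+2$, and so has duration $T_j:=(K^2+3)L$. Assign the value $r=2^jR_j$ to slot $iK+k+2$ when $h_{ik}=-1$, and the value $r=2^j$ to all other slots. This is unambiguous because the numbers $iK+k+2$ are distinct.

A slot with value $r$ contributes $L/r$ consecutive terms equal to $r$ to the sequence $(r_n)$. The number $L/r$ is an integer, and it is at least $K$. Clearly $r_n\to\infty$.

To check (P2), let $n'\le n$, with $n'$ in stage $j$. Then $r_n\ge2^j$, which settles the case $r_{n'}=2^j$. Otherwise $n'$ comes after slot $0$ of its stage, so $n'\ge K_j$, and

$$r_{n'}=2^jR_j\le2^j\omega_{K_j}\le\omega_nr_n.$$

*Step 4: a travelling wave.* Choose $\varphi\in C_c^\infty(0,1)$, depending on $j$, with $0\le\varphi\le1$, $\varphi=1$ on $[2^{-j},1-2^{-j}]$ and $|\varphi''|\le C4^j$. A *pulse of amplitude $a$ in slot $\nu$* is the function $t\mapsto aL^{-1/2}\varphi(t/L-\nu)$. For each line $p$, let $\sigma_p$ be the sum of the pulses in the following table. In the last three rows there is one pulse for each $0\le k<K$.

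| Line | Length | Amplitude | Slot |
|---|---|---|---|
| $F_j$ | $L$ | $1$ | $-1$ |
| $(1,k)$ | $(k+1)L$ | $K^{-1/2}$ | $0$ |
| $(2,i)$ | $(iK+1)L$ | $h_{ik}/K$ | $k+1$ |
| $(3,i)$ | $((K-1-i)K+1)L$ | $\theta_j/K$ | $iK+k+2$ |
| $F_{j+1}$ | $KL$ | $\theta_jK^{-1/2}$ | $K^2-K+3+k$ |

Put $\sigma_p:=0$ on all other lines. For $0\le t\le T_j$, define $w(t)\in V^1$ by $w_p(t)(y):=\sigma_p(t-y)$. Then $\partial_tw=-w'$.

A pulse that enters a line of length $\nu'L$ in slot $\nu$ leaves it in slot $\nu+\nu'$. In particular, the pulse of amplitude $h_{ik}/K$ leaves $(2,i)$ in slot $iK+k+2$, where the factor in (4.1) is $h_{ik}\theta_j$. Nothing leaves $F_{j+1}$ before time $T_j$. Reading down the table, we see that throughout each slot of the stage, $w(t)$ satisfies (4.1) with the value $r$ of that slot.

For each row, the squared amplitudes of all its pulses add up to at most one, and pulses on the same line have disjoint supports. Hence $\|\partial_t^2w(t)\|\le C4^jL^{-2}$.

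*Step 5: the iterates follow the wave.* Let $[t,t+r]$ lie in a slot with value $r$. By Lemma 4.1,

$$w(t+r)=G_r\big(w(t+r)-r\,\partial_tw(t+r)\big).$$

Since $G_r$ is nonexpansive, Taylor's formula gives

$$\|w(t+r)-G_rw(t)\|\le Cr^24^jL^{-2}.$$

The parameters of the stage are at most $4^j$ and add up to $T_j$. So the ordered product $\Phi_j$ of the maps $G_{r_n}$ of stage $j$ satisfies

$$\|w(T_j)-\Phi_jw(0)\|\le C16^jK_j^2/L_j\le C16^jL_j^{-1/2}.$$

Let $\chi_j\in V$ equal $L_j^{-1/2}$ on $F_j$ and vanish elsewhere. These vectors are orthonormal. Now $w(0)$ is supported in $F_j$, while $w(T_j)$ consists of $K$ adjacent pulses filling $F_{j+1}$. Thus

$$\|w(0)-\chi_j\|\le C2^{-j/2},\qquad\|w(T_j)-\chi_{j+1}\|\le C2^{-j/2}+1-\theta_j.$$

All these bounds are summable in $j$. For large $j_0$ we therefore have $\sum_{j\ge j_0}\|\chi_{j+1}-\Phi_j\chi_j\|\le1/2$. Remarks 2.1 and 2.2 complete the proof. □

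By Corollary 3.3 and Theorem 4.2, condition (P3) is necessary and sufficient for (C), (P1) and (P2) to guarantee strong convergence of either scheme in Hilbert spaces. This characterizes the admissible bounds $(\omega_n)$, not the individual sequences $(r_n)$. A series criterion of a similar kind, without the logarithm, is known for weak greedy algorithms [13].

We turn to Banach spaces. Let $Y$ be the complex space $l^2$ with basis $(e_k)_{k\ge k_0}$. Let $P_k$ be the orthogonal projection onto $Y_k:=\operatorname{span}(e_k,e_{k+1})$. Define the skew-adjoint operator $S_k$ by $S_ke_k=e_{k+1}$, $S_ke_{k+1}=-e_k$ and $S_k=0$ on $Y_k^\perp$. Complex scalars are needed only for interpolation; the final space is regarded as a real one. We write $|\cdot|$ for the usual Hilbert norms and $\langle\cdot,\cdot\rangle$ for the real part of the scalar product.

**Lemma 4.3.** *Let $d\ge1$ be an integer and $\psi(t):=t/\prod_{l=1}^d(1+lt)$. There is $\kappa_d\in(0,1)$ with the following property. Suppose that $(s_k)\subset[1,\infty)$ is increasing, that $\varepsilon_k>0$, and that*

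$$\varepsilon_k^{1/2}s_{k+1}/s_k\le\kappa_d\qquad(k\ge k_0).\tag{4.2}$$

*Put $\mu_k:=\varepsilon_k^{3/2}/s_k$ and $D:=\sum\mu_kP_k$. Then there is a uniformly convex and uniformly smooth space $X=Y\oplus Q$, isomorphic to $l^2$, whose norm is equivalent to $|\cdot|$ on $Y$ and for which $U$ is an isometry. This space carries a bounded linear m-accretive operator $A$ such that*

$$G_r=\Big(I+rD-\sum_k\varepsilon_k\psi(r/s_k)S_k\Big)^{-1}\qquad(r>0).\tag{4.3}$$

**Proof.** *Step 1: the operator.* By partial fractions, $\psi(t)=\sum_lb_l\,lt/(1+lt)$ with nonzero real numbers $b_l$. For $j=(k,l)$, where $k\ge k_0$ and $1\le l\le d$, put $a_j:=l/s_k$ and $c_j:=\varepsilon_kb_l$. Let $Q_0$ be the Hilbert space of square-summable families $z=(z_j)$ with $z_{(k,l)}\in Y_k$. On $Y\oplus Q_0$, define

$$A(y,z):=\Big(Dy+\sum_jv_j,\ (v_j)_j\Big),\qquad v_j:=a_j(z_j-c_jS_ky).$$

Each coordinate of $Y$ is involved in at most $2d$ indices $j$, so $A$ is bounded. If $(I+rA)(y,z)=(y_0,0)$, then $z_j=-rv_j$. Hence $v_j=-a_jc_jS_ky/(1+ra_j)$, and substitution in the first component gives (4.3).

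*Step 2: a uniformly convex norm.* For $x=(y,z)$ and a family of signs $\sigma=(\sigma_j)$, put

$$N_\sigma(x)^2:=\Big|y+\sum_j\sigma_jz_j\Big|^2+|z|^2,\qquad N(x):=\max_\sigma N_\sigma(x).$$

For every set $F$ of indices, $|\sum_{j\in F}\sigma_jz_j|^2\le2d\sum_{j\in F}|z_j|^2$. So $N_\sigma(x)$ is continuous in $\sigma$ for the product topology, and the maximum exists. The same bound shows that the Hilbert norms $N_\sigma$ are equivalent to $|\cdot|$, uniformly in $\sigma$. Taking the maximum in their parallelogram identities shows that $N$ is uniformly convex. Clearly $N(Ux)=N(x)$.

We claim that $A$ is accretive for $N$. Fix $x$, choose a maximizing $\sigma$, and put $w:=y+\sum\sigma_jz_j$. Changing one sign cannot increase $|w|$, so $\sigma_j\langle z_j,w\rangle\ge0$. Therefore

$$(1+\sigma_j)\langle z_j,w\rangle\ge0\quad\text{for all }j.\tag{4.4}$$

In the real scalar product of $N_\sigma$,

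$$\langle Ax,x\rangle_\sigma=\langle Dy,w\rangle+\sum_j(1+\sigma_j)\langle v_j,w\rangle+\sum_j\langle v_j,z_j\rangle.$$

Define $\zeta_k\ge0$ by $\zeta_k^2:=\sum_{|k'-k|\le1}\sum_l|z_{(k',l)}|^2$. We have

$$|P_k(w-y)|\le\sqrt{3d}\,\zeta_k,\qquad\langle S_ky,w\rangle=\langle S_ky,w-y\rangle,\qquad\sum_ja_j|z_j|^2\ge\sum_k\frac{\zeta_k^2}{3s_{k+1}}.$$

Together with (4.4) and $\mu_k\le\varepsilon_k/s_k$, these relations give

$$\langle Ax,x\rangle_\sigma\ge\sum_k\Big(\mu_k|P_ky|^2-C_d\frac{\varepsilon_k}{s_k}|P_ky|\,\zeta_k+\frac{\zeta_k^2}{3s_{k+1}}\Big),$$

where $C_d$ depends only on $d$. By (4.2), every term is nonnegative if $\kappa_d\le4/(3C_d^2)$. Thus, for $r>0$,

$$N(x+rAx)\ge N_\sigma(x+rAx)\ge N_\sigma(x)=N(x).$$

Being bounded and accretive, $A$ is m-accretive in $X_0:=(Y\oplus Q_0,N)$. The same proof applies to the operator $\tilde A$ obtained by replacing each $c_j$ by $-c_j$.

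*Step 3: smoothness.* The Hilbert adjoint of $A$ is

$$A^*(y,z)=\Big(Dy+\sum_ja_jc_jS_k(y+z_j),\ \big(a_j(P_ky+z_j)\big)_j\Big).$$

With $W(y,z):=(y,(c_jS_kz_j)_j)$, we get $WA^*=\tilde AW$, hence $AW^*=W^*\tilde A^*$. The operator $W^*$ is bounded and injective, has dense range, and commutes with $U$.

Let $X_1$ be the range of $W^*$, with the norm $W^*\xi\mapsto N^*(\xi)$, where $N^*$ is the norm dual to $N$. Then $X_1^*$ is uniformly convex. By the intertwining relation, $A$ is bounded on $X_1$, and $J^A_r$ and $U$ have norm at most one there, as they do on $X_0$.

These operator bounds pass to $X:=[X_0,X_1]_{1/2}$, which is uniformly convex and uniformly smooth by Lemma 2.3. Since $U^2=I$, the map $U$ is an isometry of $X$. Finally, by interpolation of weighted $l^2$ spaces [7, Section 5.5], the norm of $X$ is equivalent to $(|y|^2+\sum_j|z_j|^2/|c_j|)^{1/2}$. □

**Theorem 4.4.** *Let $\gamma>0$ and $r_n:=(n+1)^\gamma$. There are a uniformly convex and uniformly smooth Banach space isomorphic to $l^2$, two bounded linear m-accretive operators on it, and a point $x_0$ for which (1.1), with $\lambda_1=\lambda_2=1/2$, does not converge strongly.*

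**Proof.** Shift the index so that $r_n=n^\gamma$ for $n\ge1$. Constants $C$ depend only on $\gamma$. Take $d:=\lceil1+2/\gamma\rceil$ and put

$$n_k:=4^{k^2},\qquad m_k:=4^{k^2-k},\qquad s_k:=n_k^\gamma.$$

Then $m_k/n_k=n_k/m_{k+1}=4^{-k}$. Write $g_{k,n}:=\varepsilon_k\psi(r_n/s_k)$, and choose $\varepsilon_k$ so that

$$\sum_{m_k\le n<m_{k+1}}g_{k,n}=\pi/2.$$

Since $\psi(r_n/s_k)\ge1/C$ for $n_k/2\le n\le n_k$, and $\psi(t)\le\min(1,t^{1-d})$, we have

$$\varepsilon_k\le C/n_k,\qquad g_{k,n}\le C\min(1/n_k,\ n_k/n^2).\tag{4.5}$$

So (4.2) holds for large $k_0$. Take $X$ and $A$ from Lemma 4.3. By (4.3), each $G_r$ is also nonexpansive for the Hilbert norm of $Y$.

Put $u_n:=e_{k_0}$ for $n\le m_{k_0}$. For $m_k\le n\le m_{k+1}$, put

$$u_n:=\cos\vartheta_n\,e_k+\sin\vartheta_n\,e_{k+1},\qquad\vartheta_n:=\sum_{m_k\le i<n}g_{k,i}.$$

These definitions agree at the endpoints, and $u_{m_k}=e_k$. For $m_k\le n<m_{k+1}$ we have $u_n=\exp(-g_{k,n}S_k)u_{n+1}$. Hence

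$$\begin{aligned}|u_{n+1}-G_{r_n}u_n|&\le|G_{r_n}^{-1}u_{n+1}-u_n|\\&\le g_{k,n}^2+g_{k-1,n}+g_{k+1,n}+r_n(\mu_{k-1}+\mu_k+\mu_{k+1}),\end{aligned}$$

where terms with index $k_0-1$ are omitted. By (4.5), the sum over this range of $n$ is at most

$$C\Big(\frac1{n_k}+\frac{n_{k-1}}{m_k}+\frac{m_{k+1}}{n_{k+1}}+\frac{m_{k+1}^{1+\gamma}}{n_{k-1}^{3/2+\gamma}}\Big)\le C4^{-k}.$$

The indices $n<m_{k_0}$ contribute at most $m_{k_0}(\varepsilon_{k_0}+m_{k_0}^\gamma\mu_{k_0})\le C4^{-k_0}$. For large $k_0$ the total is at most $1/2$, and Remarks 2.1 and 2.2 apply. □

**Remark 4.1.** In [14] the weights may vary in a compact subset of $(0,1)$. Corollary 3.3 does not allow this, even for nondecreasing $(r_n)$. In the real space $l^2$, let $S^0$ and $S^1$ be the sums of $\frac\pi24^{-k}S_k$ over the even and the odd $k\ge k_0$, respectively. Put $A:=S^1-2S^0$ and $B:=S^0-2S^1$.

At stage $k$, perform $2^k$ steps with $r=2^k$. Give $J^A_r$ the weight $2/3$ if $k$ is even and $1/3$ if $k$ is odd. We have $J_r^A=I-rA+r^2J^A_rA^2$, and likewise for $B$. So each step acts on unit vectors of $Y_k$ as the rotation by $2^{-k}\pi/2$, up to an error $C4^{-k}$. The stage thus sends $e_k$ to within $C2^{-k}$ of $e_{k+1}$, and Remark 2.2 applies for large $k_0$.

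**Remark 4.2.** The space in Theorem 4.4 is built for the purpose. We do not know whether (C) and a nondecreasing $(r_n)$ imply strong convergence in $L^p$ for $1<p<\infty$, $p\ne2$.
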